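\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{formal}{Theorem 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\NE}{\mathsf{NonExp}_{\infty}}
\newcommand{\NED}{\mathsf{NonExp}^{\dagger}_{\infty}}
\newcommand{\calA}{\mathcal{A}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}

\title{Short Proofs of a Decomposition Theorem\\ and a Query--Time Bound for Contraction Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the decomposition theorem of Chen, Li and Yannakakis~\cite{CLY26b} for approximate fixed points of $\ell_\infty$-nonexpansive maps, with the same query and time bounds. Once a slice of the domain has been solved, we compose the map with an explicit retraction that collapses the slice to its solution. The answers given to the outer solver then come from a nonexpansive map by construction. The proof needs no common-intersection argument, no extension lemma and no auxiliary problem with an enlarged range.

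We also give a self-contained proof of the second theorem of~\cite{CLY26b}: in dimension $k$, an $\eps$-fixed point can be found with $O(k\log(1/\eps))$ queries in time $(k\log(1/\eps))^{O(k)}$. Each query is chosen by minimizing a convex function, the average distance to the remaining candidates.
\end{abstract}

\section{Introduction}

A self-map of a metric space is \emph{nonexpansive} if it increases no distance. It is a \emph{contraction} if it is Lipschitz with a constant below $1$. By Banach's theorem~\cite{Ban22}, a contraction of a nonempty complete space has exactly one fixed point. Approximating this point on the cube $[0,1]^k$ under the $\ell_\infty$-norm is of particular interest, because that task captures simple stochastic games~\cite{Con92}, and through them mean-payoff and parity games.

We consider the black-box problem $\NE(\eps,k)$, which contains the contraction case. The input is an oracle for a nonexpansive $f:[0,1]^k\to[0,1]^k$, and the output must be an \emph{$\eps$-fixed point}, meaning a point $x$ with $\norm{f(x)-x}_\infty\le\eps$. Oracle queries and total time are counted separately.\medskip

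\noindent\textbf{Prior work on $\NE(\eps,k)$.}
Shellman and Sikorski~\cite{SS03} solved the problem in time $O(\log^k(1/\eps))$. Chen, Li and Yannakakis~\cite{CLY25} showed that $O(k\log(1/\eps))$ queries suffice when time is not restricted. They then proved a decomposition theorem~\cite{CLY26a,CLY26b}, which Feodorov and Haslebacher~\cite{FH26} used to obtain a subexponential algorithm. A quasipolynomial algorithm of Soleymani and Farina~\cite{SF26} followed, as did a polynomial one due to OpenAI~\cite{Ope26}; for the latter we rely on Fearnley's account~\cite{Fea26}. These faster algorithms do not give either theorem below. The first theorem is an exact product bound for arbitrary solvers, and the second allows far fewer queries than they make.\medskip

\noindent\textbf{Our first contribution.}
Our main purpose is a simpler proof of the decomposition theorem.

\begin{theorem}[\cite{CLY26b}]\label{thm:decomposition}
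Take algorithms for $\NE(\eps,a)$ and $\NE(\eps,b)$ with query bounds $q(\eps,a)$, $q(\eps,b)$ and time bounds $t(\eps,a)$, $t(\eps,b)$. They yield an algorithm for $\NE(\eps,a+b)$ that makes at most $q(\eps,a)\cdot q(\eps,b)$ queries and runs in time
\[
O\Big(\big(t(\eps,a)+q(\eps,b)\big)\cdot q(\eps,b)+t(\eps,b)\Big).
\]
\end{theorem}

As in~\cite{CLY26a,CLY26b}, each query of the $b$-dimensional outer solver is answered by running the $a$-dimensional inner solver on a slice. The difficulty is to make these answers agree with a nonexpansive map. The original proof, the only one we know of, restricts the inner solver to an intersection of balls around all earlier slice solutions. A simultaneous induction shows that this intersection is nonempty and is mapped into its own $\eps$-neighborhood. The answers are then checked pair by pair, and an extension lemma from~\cite{CLY25} supplies a map that agrees with them. Since the restricted maps need not be self-maps, the argument is carried out for an auxiliary problem $\NED$, which further reductions connect to $\NE$.

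We keep the domain and change the map. After each round we compose it with a \emph{pinch}, a nonexpansive retraction that collapses the solved slice to a point. The result is another instance of the same problem, and it is constant on every solved slice. This makes all the steps just listed unnecessary. What remains is a lemma about a single pinch, whose proof uses the triangle-inequality estimate behind the $\eps$-neighborhood claim of~\cite{CLY26b}. The same argument proves the theorem for $\NE$ and for $\NED$.

Solving one factor first is also a standard method in the fixed point theory of product spaces~\cite{EK01,KL07}. Composing a map with a clip to a fixed box is a familiar device as well; see, for example, \cite[Section~3 and Lemma~2]{SF26}. A pinch is a clip whose box varies with the slice.\medskip

\noindent\textbf{Our second contribution.}
Independently of the above, we simplify the proof of the other theorem of~\cite{CLY26b}.

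\begin{theorem}[\cite{CLY26b}]\label{thm:algorithm}
$\NE(\eps,k)$ can be solved with $O(k\log(1/\eps))$ queries by an algorithm that runs in time $(k\log(1/\eps))^{O(k)}$.
\end{theorem}

The proof in~\cite{CLY26b} queries \emph{balanced points} of a candidate set. It finds them by showing that an auxiliary map, defined through volumes of pyramids, is nonexpansive, and applying~\cite{SS03} to that map. We query an approximate \emph{median}, a point whose average distance to the candidates is nearly minimal. The volume reduction then takes one line, and the point is found by ternary search.

The ingredients here have clear precedents. The candidate-set method and the rescaling to a contraction come from~\cite{CLY25}; see~\cite{HLSW25} for the version with volumes. Computing volumes through a hyperplane arrangement follows~\cite{FH26}. Querying a median is the rule of Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS16} for binary search in graphs, and approximate medians are studied in~\cite{DMS17}. The algorithm of~\cite{Ope26} also obtains its balanced points by minimizing a convex potential~\cite[Lemma~3.1]{Fea26}. Our contribution is to combine these ideas into a short and complete proof of Theorem~\ref{thm:algorithm}.

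\section{Preliminaries}

Throughout, $\norm{\cdot}$ is the $\ell_\infty$-norm and $\mathbf 1$ is the all-ones vector. A \emph{box} is a product of nonempty closed intervals.

\begin{definition}[$\NE(\eps,k)$ and $\NED(\eps,k)$]
In both problems, an \emph{instance} on a box $B$ is a nonexpansive map $f:B\to B^+$ given by an oracle, and a \emph{solution} is a point $x\in B$ with $\norm{f(x)-x}\le\eps$. In $\NE(\eps,k)$ we have $B=B^+=[0,1]^k$. In $\NED(\eps,k)$ the box $B\subseteq[0,1]^k$ is part of the input, and $B^+$ is its closed $\eps$-neighborhood.
\end{definition}

Algorithms are deterministic. We adopt two conventions that are implicit in the analysis in~\cite{CLY26b}. First, an algorithm outputs a point that it has queried; one extra query always ensures this. Second, a norm or a coordinatewise operation on vectors takes one time step.

For vectors $l\le u$, let $\clip(x;l,u)=\min(\max(x,l),u)$, taken coordinatewise. Since $\min$ and $\max$ are nonexpansive, $\clip$ is nonexpansive as a function of the triple $(x,l,u)$. Also, two clips compose to a clip: if $C=\clip(\,\cdot\,;l',u')$, then
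\begin{equation}\label{eq:merge}
C\big(\clip(x;l,u)\big)=\clip\big(x;C(l),C(u)\big).
\end{equation}
Indeed, if $[l_i,u_i]$ meets $[l'_i,u'_i]$, both sides clip $x_i$ to the intersection. Otherwise both give the endpoint of $[l'_i,u'_i]$ nearest to $[l_i,u_i]$.

\section{The Decomposition Theorem}

We prove the following statement. It contains the version for $\NED$ that~\cite{CLY26b} calls the formal version.

\begin{formal}[Both versions]
The statement of Theorem~\ref{thm:decomposition} holds as written, and also with $\NED$ in place of $\NE$ throughout.
\end{formal}

Write the domain as $X\times Y$, where $X\subseteq[0,1]^a$ and $Y\subseteq[0,1]^b$ are boxes, and split an instance accordingly as $f=(f_X,f_Y)$. In either problem, $(X\times Y)^+=X^+\times Y^+$. A \emph{slice} is a set $X\times\{y\}$. We call $(x,y)$ \emph{settled} for $f$ if $\norm{f_X(x,y)-x}\le\eps$.

The inner solver can find a settled point on any slice, and we would like to give the outer solver the value of $f_Y$ there. Arbitrary settled points will not do. For $f(x,y)=(x,x)$, say, every point is settled, so the answers could be anything. The choice would not matter if $f$ were constant on the slices visited, and the following map lets us arrange this.

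\begin{definition}[Pinch]
The \emph{pinch} at $c=(\bar x,\bar y)\in X\times Y$ is the map
\[
\pi_c(x,y)=\big(\clip(x;\,\bar x-d\mathbf 1,\,\bar x+d\mathbf 1),\ y\big),\qquad\text{where } d=\norm{y-\bar y}.
\]
\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Decomposition by pinching}\label{alg:decomposition}
\KwIn{An instance $f$ on $X\times Y$, and solvers $\calA_1$ and $\calA_2$ for dimensions $a$ and $b$.}
\KwOut{An $\eps$-fixed point of $f$.}
Set $f^0=f$ and start $\calA_2$ on $Y$.\;
\For{$r=1,2,\ldots$, as long as $\calA_2$ makes an $r$-th query $y^r$}{
Run $\calA_1$ on $x\mapsto f^{r-1}_X(x,y^r)$ over all of $X$, and let $x^r$ be its output.\;
Set $c^r=(x^r,y^r)$ and give $\calA_2$ the answer $v^r=f^{r-1}_Y(c^r)$.\;
Set $\pi_r=\pi_{c^r}$ and $f^r=f^{r-1}\circ\pi_r$.\;
}
When $\calA_2$ outputs a queried point $y^s$, \Return $z^*=\pi_1\circ\cdots\circ\pi_{s-1}(c^s)$.\;
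\end{algorithm}

\begin{lemma}\label{lem:pinch}
Let $c=(\bar x,\bar y)\in X\times Y$.
\begin{enumerate}
\item The pinch $\pi_c$ is nonexpansive, maps every slice into itself, and sends all of $X\times\{\bar y\}$ to $c$.
\item If $c$ is settled for an instance $f$ and $z$ is settled for $f\circ\pi_c$, then $\pi_c(z)$ is settled for $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=(x,y)$, $d=\norm{y-\bar y}$ and $\pi_c(z)=(x',y)$.

For the first item, $\pi_c$ is nonexpansive because $\clip$ and $y\mapsto d$ are. Each $x'_i$ lies between $x_i$ and $\bar x_i$, so $x'\in X$. If $y=\bar y$, then $d=0$ and $x'=\bar x$.

For the second item, let $w=f_X(\pi_c(z))$. The assumption on $z$ says that $\norm{w-x}\le\eps$. Since $\norm{\pi_c(z)-c}=d$ and $c$ is settled,
\[
\norm{w-\bar x}\le\norm{w-f_X(c)}+\norm{f_X(c)-\bar x}\le d+\eps .
\]
Hence, in every coordinate,
\[
w_i-\eps\ \le\ \min(x_i,\bar x_i+d)\ \le\ x'_i\ \le\ \max(x_i,\bar x_i-d)\ \le\ w_i+\eps.\qedhere
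\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
We analyze Algorithm~\ref{alg:decomposition}, for either problem.\medskip

\noindent\textbf{Correctness.}
Pinches are nonexpansive self-maps of $X\times Y$, so every $f^r=f\circ\pi_1\circ\cdots\circ\pi_r$ is an instance. Thus $\calA_1$ always receives an instance on $X$, and $c^r$ is settled for $f^{r-1}$.

For $j\le r$, the map $\pi_j\circ\cdots\circ\pi_r$ sends the slice $X\times\{y^j\}$ to $c^j$, so $f^r$ has the constant value $f^{j-1}(c^j)$ on that slice. Fix any $x^0\in X$. After any number $r$ of rounds, all answers given so far are therefore those of the instance $y\mapsto f^r_Y(x^0,y)$ on $Y$. Consequently $\calA_2$ stops within its query and time bounds, and its output $y^s$ satisfies $\norm{v^s-y^s}\le\eps$.

The returned point $z^*$ lies on the slice $X\times\{y^s\}$ and has $f_Y(z^*)=f^{s-1}_Y(c^s)=v^s$. So $f$ moves its last $b$ coordinates by at most $\eps$. By Lemma~\ref{lem:pinch}, each $\pi_j$ carries points settled for $f^j$ to points settled for $f^{j-1}$. Starting from $c^s$ and taking $j=s-1,\ldots,1$ shows that $z^*$ is settled for $f$. Hence $z^*$ is an $\eps$-fixed point of $f$.\medskip

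\noindent\textbf{Query complexity and time complexity.}
A query to $f^{r-1}$ costs one query to $f$, and $v^r$ is already known because $\calA_1$ has queried $x^r$. There are at most $q(\eps,b)$ rounds, and so at most $q(\eps,a)\cdot q(\eps,b)$ queries.

On the slice used in round $r$, the map $\pi_1\circ\cdots\circ\pi_{r-1}$ is a composition of $r-1$ fixed clips. At the start of the round we merge them into one by~\eqref{eq:merge}, in $O(r)$ steps. Each query of $\calA_1$ then takes $O(1)$ steps, and the round takes $O(t(\eps,a)+q(\eps,b))$ steps. Summing over the rounds, and adding $t(\eps,b)$ for $\calA_2$ and $O(q(\eps,b))$ for computing $z^*$, gives the time bound.
\end{proof}

\section{Implementation of a Query-Efficient Algorithm}

We now prove Theorem~\ref{thm:algorithm}. If $\eps\ge1/2$, the center of the cube is a solution, so let $\eps<1/2$. Decreasing $\eps$ by a factor less than $2$, we assume that it is a power of $2$. Put $\delta=\eps^2/32$.

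\subsection{Medians}

For a measurable $S\subseteq[0,1]^k$ of positive volume and $x\in\mathbb R^k$, let
\[
\Phi_S(x)=\frac1{\vol(S)}\int_S\norm{x-z}\,dz .
\]
As an average of distance functions, $\Phi_S$ is convex and $1$-Lipschitz. Clipping $x$ to the cube increases none of these distances, so the minimum of $\Phi_S$ over $\mathbb R^k$ is attained in $[0,1]^k$.

\begin{definition}[Approximate median]
A point $x\in[0,1]^k$ is an \emph{approximate median} of $S$ if $\Phi_S(x)\le\min\Phi_S+\delta/2$.
\end{definition}

The next lemma is the argument of~\cite{EKS16}, with volume in place of cardinality.

\begin{lemma}\label{lem:shrink}
If $x$ is an approximate median of $S$ and $\norm{x'-x}\le\delta$, then the set
\begin{equation}\label{eq:update}
S'=\big\{z\in S:\ \norm{x'-z}+\delta\le\norm{x-z}\big\}
\end{equation}
has volume at most $\frac34\vol(S)$.
\end{lemma}

\begin{proof}
With $\rho=\vol(S')/\vol(S)$, we have $-\delta/2\le\Phi_S(x')-\Phi_S(x)\le-\rho\delta+(1-\rho)\delta$.
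\end{proof}

\subsection{The query-efficient algorithm}\label{sec:query}

Let $g=(1-\eps/2)f$. This is a contraction of the cube, so it has a fixed point $x^*$. Starting from $S=[0,1]^k$, the algorithm repeats the following round.
\begin{itemize}
\item Query an approximate median $x$ of $S$. If $\norm{f(x)-x}\le\eps$, return $x$.
\item Otherwise, let $x'_i=x_i+\delta$ if $g(x)_i\ge x_i$, and $x'_i=x_i-\delta$ if not. Replace $S$ by the set $S'$ in~\eqref{eq:update}.
\end{itemize}
The point $x'$ is never queried and may lie outside the cube. As in~\cite{CLY25,HLSW25}, a small ball around $x^*$ survives every round.

\begin{lemma}\label{lem:survive}
If $\norm{f(x)-x}>\eps$ and $\norm{z-x^*}\le\delta$, then $\norm{x'-z}+\delta\le\norm{x-z}$.
\end{lemma}

\begin{proof}
Let $D=\norm{x-x^*}$ and $R=\norm{x-z}\ge D-\delta$. From $\eps/2<\norm{g(x)-x}\le2D$ we get $\eps D/2>4\delta$. Therefore
\[
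\norm{g(x)-z}\le(1-\eps/2)D+\delta\le D-3\delta\le R-2\delta .
\]
If $g(x)_i\ge x_i$, then $-R\le x_i-z_i\le g(x)_i-z_i\le R-2\delta$, and adding $\delta$ gives $|x'_i-z_i|\le R-\delta$. The other case is symmetric.
\end{proof}

Thus $\vol(S)\ge\delta^k$ at all times, while Lemma~\ref{lem:shrink} gives $\vol(S)\le(3/4)^r$ after $r$ updates. So the algorithm returns an $\eps$-fixed point within $1+k\log_{4/3}(1/\delta)=O(k\log(1/\eps))$ queries.

\subsection{A simple algorithm for medians}

It remains to evaluate $\Phi_S$ and to minimize it. Both steps are standard, and we include proofs for completeness. The set $S$ is stored as the list of pairs $(x,x')$ from earlier rounds.

\begin{lemma}\label{lem:evaluate}
After $r$ updates, $\Phi_S(p)$ can be computed for any given $p$ in time $(k(r+2))^{O(k)}$.
\end{lemma}

\begin{proof}
Consider the affine functions $\pm(z_i-p_i)$, $\pm(z_i-x_i)$ and $\pm(z_i-x'_i)+\delta$ of $z$, over all coordinates $i$ and stored pairs $(x,x')$. Take the hyperplanes on which two of these functions agree, together with the facet hyperplanes of the cube. These $m=O(k^2(r+1)^2)$ hyperplanes cut the cube into at most $(m+1)^k$ full-dimensional cells. In the interior of a cell the order of the functions is fixed. So this interior is either contained in $S$ or disjoint from it, and $\norm{p-z}$ is affine there.

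List the cells by inserting one hyperplane at a time, finding the vertices of each piece by solving all $k\times k$ subsystems of its constraints. Cut each cell into at most $m^k$ simplices, by recursively cutting the facets that miss one chosen vertex and joining the pieces to that vertex. All this takes time $m^{O(k)}$. The volume of a simplex is given by a determinant, and the integral of an affine function over it is the volume times the value at the centroid. Summing over the simplices whose centroids lie in $S$ gives both $\vol(S)$ and $\int_S\norm{p-z}\,dz$.
\end{proof}

\begin{lemma}\label{lem:minimize}
Let $\Phi:[0,1]^k\to\mathbb R$ be convex and $1$-Lipschitz, and let $n\ge1$ be an integer. Using $(2n+1)^k$ evaluations, nested ternary search returns a point and its value, which is at most $\min\Phi+(n+2)^k(2/3)^n$.
\end{lemma}

\begin{proof}
We use induction on $k$; for $k=0$ there is one point to evaluate. Let $e=(n+2)^{k-1}(2/3)^n$. The function $\varphi(s)=\min_y\Phi(s,y)$ is convex and $1$-Lipschitz on $[0,1]$. A recursive call on $\Phi(s,\cdot)$ returns a value in $[\varphi(s),\varphi(s)+e]$.

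Start with $I=[0,1]$ and repeat the following $n$ times. Make recursive calls at the two trisection points of $I$, and name these points $s,s'$ so that the value returned at $s$ is no larger. Discard the part of $I$ beyond $s'$, on the side away from $s$. Since $\varphi(s)\le\varphi(s')+e$ and the discarded part has length $|s-s'|$, convexity gives $\varphi\ge\varphi(s')-e$ on that part. So $\min_I\varphi$ rises by at most $e$.

Finally, return the result of one more call at an endpoint of $I$. Its value exceeds $\min\Phi$ by at most $ne+(2/3)^n+e\le(n+2)e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Correctness and the query bound were shown in Section~\ref{sec:query}. Choose $n=O(k^2+\log(1/\eps))$ such that $(n+2)^k(2/3)^n\le\delta/2$. By Lemma~\ref{lem:minimize}, an approximate median is found with $(2n+1)^k$ evaluations of $\Phi_S$. There are $O(k\log(1/\eps))$ rounds, so by Lemma~\ref{lem:evaluate} each evaluation takes time $(k\log(1/\eps))^{O(k)}$. The total time is therefore $(k\log(1/\eps))^{O(k)}$.

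Bit lengths do not accumulate across rounds. Every coordinate of a query is a multiple of $3^{-n}$, and the values of $\Phi_S$, which are rationals with $(k\log(1/\eps))^{O(k)}$ bits, are used only in comparisons.
\end{proof}

\section*{Acknowledgment and AI disclosure}
Both theorems are due to Chen, Li and Yannakakis. This paper, including its proofs, was written by an AI system.

\end{document}
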